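# When median ranks form a ballot: Largest domains for complete and pessimistically scored partial rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a set of ballots a *positional domain* if, in every odd-sized profile drawn from it, the candidates' median Borda scores are the scores of a ballot. This is the Spearman footrule counterpart of a Condorcet domain. The maximum size of a Condorcet domain is a long-standing open problem, but we show that the positional problem has an exact solution. With $m\ge3$ candidates and $p=\lfloor m/2\rfloor$, the maximum is $\binom mp$ for complete ballots. When partial ballots are allowed and scored pessimistically, it is $\binom m{p-1}+\binom m{p+1}+\binom{m-2}{p-1}$. In each case the largest domain is unique up to renaming candidates: its voters interleave two fixed slates whose sizes differ by at most one. On these two-slate domains, Borda and head-to-head distance coincide and give the same optimal voter blocs.

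## 1. Introduction

A large literature in social choice asks how much freedom voters can be given before pairwise majorities begin to cycle. The sets of rankings on which no cycle can occur are called *Condorcet domains*. Pairwise comparisons are only one way to record a ranking, however. Here we study the same question when a ranking is recorded by positions.

The question is suggested by the work of Duchin and Tapp [6], who place complete and partial ballots in two parallel coordinate systems. The *head-to-head embedding* has a coordinate for each pair of candidates, and its $L^1$ distance extends Kendall tau. The *Borda embedding* has a coordinate for each candidate, and its $L^1$ distance extends Spearman footrule. Their ballot graphs favor the *pessimistic* convention, in which unlisted candidates score zero.

They point out that the cheapest center for a bloc of voters is the coordinatewise median, which need not be a ballot. For complete ballots in head-to-head coordinates, the sets on which this never goes wrong for odd profiles are exactly the Condorcet domains. We ask about the other embedding.

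> *How large can a set of ballots be if its coordinatewise medians in the Borda embedding are always ballots, and which sets are largest?*

We call such sets *positional domains*. They need not be Condorcet domains, nor conversely. The largest ones turn out to describe a two-party election. Each party has an agreed internal order, and voters interleave the two lists as they please. A voter may stop after finishing one list, or when only the last candidate of each list remains.

| Number of candidates $m$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Largest positional domain, complete ballots | 3 | 6 | 10 | 20 | 35 | 70 |
| Largest positional domain, partial ballots allowed | 5 | 10 | 18 | 36 | 66 | 132 |
| Largest Condorcet domain (see [14]) | 4 | 9 | 20 | 45 | 100 | 224 |

### 1.1. Contributions

Throughout, $m\ge3$ and partial ballots are scored pessimistically.

- **Exact maxima.** We determine the largest size of a positional domain, both with and without partial ballots (Theorem 3.1). The upper bounds use only three-voter profiles. Allowing partial ballots raises the maximum by a factor tending to $9/4$.
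- **Two slates are forced.** In each setting, the balanced two-slate domain is the only maximizer up to renaming. A set of complete ballots that is connected by neighbor swaps is a positional domain exactly when it lies in a two-slate domain (Theorem 4.1).
- **Agreement of the geometries.** On two-slate domains, partial ballots included, the two embeddings give the same distances, the same medians of odd profiles, and the same optimal blocs (Proposition 2.7).

### 1.2. Related work

**Median ranks.** Footrule consensus goes back to Cook and Seiford [2]. The closest antecedent of our question is the observation of Dwork, Kumar, Naor and Sivakumar [7] that median positions give an optimal footrule consensus whenever they form a permutation. When they do not, the median can be rounded to an approximately optimal ranking [1, 9]. Taking median positions amounts to majority voting on the statements "candidate $v$ is in the top $k$," so it fits the general setting of Dietrich and List [4]. We know of no earlier treatment of the extremal problem for these statements.

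**Condorcet domains.** Fishburn [10] constructed large Condorcet domains, and Raz [16] proved an exponential upper bound. The exact maximum is known through $m=8$ [14]. Karpov, Markström, Moros, Riis and Zhou [11] recently proved a lower bound of order $2.2348^m$. Puppe and Slinko [15] relate Condorcet domains to median graphs. The interleavings of two fixed lists are a familiar Condorcet domain, and they appear inside the constructions of [11, 12]. What is new here is their extremal role in the positional geometry and its extension to partial ballots.

**Permutations and counting.** Diaconis and Graham [3] showed that footrule distance equals twice Kendall distance exactly when the relative permutation has no decreasing subsequence of length three. This gives the distance identity in Proposition 2.7 for complete ballots. The recurrence in our upper bound is the one behind Kleitman's proof [13] of the Erdős–Littlewood–Offord bound [8]. Our main task is to show that it applies to ballots.

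## 2. Positional domains and two-slate domains

Let $\mathcal C$ be a set of $m$ candidates. A *ballot* is a word of distinct candidates of length at most $m-1$. It is *complete* if its length is $m-1$, since the omitted candidate is then last. In examples we sometimes write that candidate too.

We allow the empty ballot, both as a vote and as a median. This only strengthens our upper bounds, and the extremal domains neither contain it nor produce it.

### 2.1. Medians in the Borda embedding

**Definition 2.1 (Embeddings [6]).** Let $\sigma(v)$ be the position of $v$ on the ballot $\sigma$, with $\sigma(v)=m$ if $v$ is unlisted. Say that $v$ *beats* $w$ if $\sigma(v)<\sigma(w)$. The Borda vector $\mathfrak b(\sigma)$ has coordinates $m-\sigma(v)$. The head-to-head vector $\mathfrak h(\sigma)$ has one coordinate for each pair, equal to $1$ if the first candidate beats the second, $-1$ if the second beats the first, and $0$ otherwise. The distances $d_B$ and $d_H$ are half the $L^1$ distances between these vectors.

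A *profile* is a finite multiset of ballots. The *median* of an odd-sized profile is the coordinatewise median of its Borda vectors. We identify a ballot with its Borda vector.

**Definition 2.2 (Positional domains).** A set $D$ of ballots is a *positional domain* if the median of every odd profile from $D$ is a ballot. It satisfies the *triple condition* if this holds for every three-voter profile. The median is not required to belong to $D$.

For $0\le k\le m-1$, write $\sigma[k]=\{v:\sigma(v)\le k\}$. Given an odd profile, let $M_k$ be the set of candidates lying in $\sigma[k]$ for a majority of its ballots. These are the candidates with median position at most $k$. The median is therefore a ballot of length $\ell$ exactly when $|M_k|=\min(k,\ell)$ for all $k$. In that case:

- **(M1)** $M_{k+1}\setminus M_k$ has at most one element.
- **(M2)** If $M_{k+1}=M_k$, then $M_{m-1}=M_k$.

In a profile of complete ballots, at most one candidate is last for a majority, so a median that is a ballot is complete. For complete ballots, then, we are simply asking that median positions never tie.

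**Example 2.3.** The set $\{ABC,BAC,CBA\}$ is a Condorcet domain. It is not positional, since $A$ and $B$ both have median position $2$.

Conversely, consider $\{ABCDE,\ DBCAE,\ AECDB\}$. In an odd profile, either one ballot has a majority and is the median, or the median is $ABCDE$. So this domain is positional. With one voter of each kind, however, majorities prefer $B$ to $C$, $C$ to $D$, and $D$ to $B$.

### 2.2. Two-slate domains

Partition $\mathcal C$ into nonempty ordered *slates* $\mathcal A=(a_1,\dots,a_p)$ and $\mathcal B=(b_1,\dots,b_q)$. They are *balanced* if $|p-q|\le1$. A *shuffle word of type $(i,l)$* is an interleaving of $a_1\cdots a_i$ with $b_1\cdots b_l$.

**Definition 2.4 (Two-slate domains).** Let $\mathcal S(\mathcal A,\mathcal B)$ consist of the shuffle words of length $m-1$. Let $\mathcal T(\mathcal A,\mathcal B)$ consist of the shuffle words of length at most $m-1$ whose type satisfies
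$$i=p,\qquad\text{or}\qquad l=q,\qquad\text{or}\qquad (i,l)=(p-1,q-1).$$

Thus $\mathcal S$ is the set of complete ballots in $\mathcal T$, and $|\mathcal S|=\binom mp$. Counting by type gives
$$|\mathcal T|=\sum_{l=0}^{q-1}\binom{p+l}{p}+\sum_{i=0}^{p-1}\binom{q+i}{q}+\binom{m-2}{p-1}
=\binom m{p+1}+\binom m{p-1}+\binom{m-2}{p-1}.\tag{1}$$

**Example 2.5.** For the slates $(A,B)$ and $(C,D)$, the domain $\mathcal S$ consists of $ABC$, $ACB$, $ACD$, $CAB$, $CAD$ and $CDA$. The domain $\mathcal T$ adds $AB$, $CD$, $AC$ and $CA$.

**Proposition 2.6.** *The median of an odd profile from $\mathcal S$ lies in $\mathcal S$, and the median of an odd profile from $\mathcal T$ lies in $\mathcal T$.*

*Proof.* Suppose first that no ballot has type $(p-1,q-1)$. The types of the prefixes of a ballot trace a lattice path from the origin, with steps right and up. Extend this path to $m-1$ steps, moving right if the ballot ends with $i=p$ and up if it ends with $l=q$. If $(i_k,l_k)$ is its location after $k$ steps, then $\sigma[k]$ consists of the first $\min(i_k,p)$ members of $\mathcal A$ and the first $\min(l_k,q)$ members of $\mathcal B$.

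The coordinatewise median of these paths is again a path, because $i_k+l_k=k$ and the median of the $i_k$ increases by $0$ or $1$ at each step. This median path describes the sets $M_k$ by the same rule.

If the median path stays in the $p\times q$ rectangle, the median lies in $\mathcal S$. This always happens when all ballots are complete. Otherwise, by symmetry, suppose it first leaves the rectangle at $(p+1,l)$. At that time a majority of paths have first coordinate greater than $p$ and second coordinate at most $l$. Those paths only move right afterward, so the median path does too. The median is then a shuffle word of type $(p,l)$, which lies in $\mathcal T$.

In general, append $a_p$ to every ballot of type $(p-1,q-1)$, and let $\mu\in\mathcal T$ be the new median. Undoing this change affects the sets $M_k$ only by possibly removing $a_p$ from $M_{m-1}$. If that happens, then $a_p\notin M_{m-2}$, so $\mu$ has $a_p$ in position $m-1$. The original median is then $\mu$ with this letter deleted, which has type $(p-1,q-1)$. ∎

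### 2.3. Relating the two embeddings

Define the *cost* of a bloc of voters as their summed distance to the best possible ballot. The cost of a partition into blocs is the sum of the bloc costs.

**Proposition 2.7.** *On $\mathcal T$ we have $d_B=d_H$. If an odd profile from $\mathcal T$ has median $\mu$, then $\mathfrak h(\mu)$ is the coordinatewise median of its head-to-head vectors. For any profile from $\mathcal T$, every partition into blocs has the same cost under both metrics.*

*Proof.* For two ballots, $2d_B$ counts the statements "$v\in\sigma[k]$" on which they differ, and $2d_H$ counts the statements "$v$ beats $w$" on which they differ. For $\sigma\in\mathcal T$,
$$a_i\text{ beats }b_l\iff a_i\in\sigma[i+l-1],$$
$$a_i\text{ beats }a_{i'}\iff a_i\in\sigma[i'+q-1]\qquad(i<i').$$
The first equivalence holds because a listed $a_i$ has position $i$ plus the number of members of $\mathcal B$ before it. In the second, both sides say that $a_i$ is listed.

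The levels on the right run through $i,\dots,m-1$ once each. The remaining statements, that $a_i\in\sigma[k]$ for $k<i$ or that $a_i$ beats an earlier member of $\mathcal A$, are always false. The same holds for $\mathcal B$. Hence $d_B=d_H$. Since $\mu\in\mathcal T$, the equivalences also show that $v$ beats $w$ on $\mu$ exactly when it does so on a majority of ballots. This proves the second claim.

A coordinatewise median minimizes summed $L^1$ distance, so an odd bloc has a common optimal center in $\mathcal T$. For a nonempty even bloc, duplicate one voter. The resulting median lies in the original median interval in every coordinate, so it is again a common optimal center in $\mathcal T$. The costs agree because $d_B=d_H$ on $\mathcal T$. ∎

## 3. The largest positional domains

**Theorem 3.1 (Two slates are optimal).** *Let $m\ge3$ and $p=\lfloor m/2\rfloor$. Let $D$ satisfy the triple condition under pessimistic scoring.*

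*(a) If all ballots in $D$ are complete, then $|D|\le\binom mp$. Equality holds exactly when $D=\mathcal S(\mathcal A,\mathcal B)$ for balanced slates.*

*(b) In general,*
$$|D|\le\binom m{p-1}+\binom m{p+1}+\binom{m-2}{p-1}.$$
*Equality holds exactly when $D=\mathcal T(\mathcal A,\mathcal B)$ for balanced slates.*

By Proposition 2.6, these are also the maximum sizes of positional domains.

To prove the theorem, we arrange the ballots in a tree and count the places where it branches. In a two-slate domain, a prefix that offers a choice of next candidate contains neither $a_p$ nor $b_q$. We will show that in any domain, the relevant branching prefixes of a given length also omit two common candidates. For the rest of this section, fix a nonempty $D$ satisfying the triple condition.

### 3.1. The tree of prefixes

A *node* is a prefix of a ballot in $D$, including the empty word and the ballot itself. A ballot *passes through* each of its prefixes. In set expressions, a node stands for its set of letters. The *options* of a node $\pi$ form the set
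$$e(\pi)=\{v:\pi v\text{ is a node}\},$$
and the nodes $\pi v$ are its *children*. A node with at least two options is a *fork*.

A pair of candidates is *split at level $k$* if $\sigma[k]$ contains exactly one of them for every $\sigma\in D$.

**Lemma 3.2.** *Let $\pi$ have length $j$, and let $\sigma,\tau\in D$ pass through $\pi a$ and $\pi c$, where $a\ne c$. For any $\rho\in D$, the set $\rho[j+1]$ contains at most one of $a,c$. It contains exactly one if some candidate outside $\pi$ is listed on two of $\sigma,\tau,\rho$.*

*Proof.* For this triple, $M_j=\pi$ and $M_{j+1}=\pi\cup(\{a,c\}\cap\rho[j+1])$. A candidate listed twice belongs to $M_{m-1}$. Apply (M1) and (M2). ∎

The *tree of $\pi$* consists of $\pi$ and all nodes extending it. Label each node of this tree other than $\pi$ by its last letter. Call $\pi$ *simple* if these labels are distinct, and *tangled* otherwise. Every prefix of a tangled node is tangled.

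**Lemma 3.3.** *A tangled node $\pi$ has length $j\le m-3$, does not belong to $D$, and has one or two options. If it has two, they are split at level $j+1$.*

*Proof.* Take ballots $\sigma,\tau$ through two distinct nodes with the same label $v$ in the tree of $\pi$. Their longest common prefix $\pi'$ extends or equals $\pi$ and omits $v$. They continue through $\pi'a$ and $\pi'c$ with $a\ne c$. At least one of them lists $v$ after position $|\pi'|+1$, so $j\le|\pi'|\le m-3$.

By Lemma 3.2, the pair $a,c$ is split at level $|\pi'|+1$. Since $\pi$ lists neither candidate, $\pi\notin D$. If $\pi'=\pi$, splitting also excludes a third option, and we are done.

Suppose instead that $\pi'\ne\pi$ and that $\pi$ is a fork. Choose $\rho\in D$ through a child of $\pi$ not used by $\sigma$ and $\tau$. It lists $a$ or $c$, say $a$. Now $\sigma$ and $\rho$ have longest common prefix $\pi$ and both list $a\notin\pi$, so the previous case applies to them. ∎

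A *root* is a simple node with no simple proper prefix. By Lemma 3.3, every ballot of $D$ lies in the tree of exactly one root. The tree of a root of length $k$ has at most $m-k+1$ nodes. Call the root *full* if equality holds, that is, if every candidate outside it occurs as a label.

The tree of a full root is not a path, because no ballot has length $m$. It therefore has a unique shortest fork $\varphi$, its *first fork*. Every candidate outside $\varphi$ is a label in the tree of $\varphi$.

**Definition 3.4 (Principal and binding forks).** A fork is *principal* if it is tangled or is the first fork of a full root. Let $Z_j$ be the set of principal forks of length $j$, for $0\le j\le m-2$. A fork $\pi$ of length $j$ is *binding* if $\rho[j+1]$ contains exactly one option of $\pi$ for every $\rho\in D$ of length greater than $j$.

**Lemma 3.5.** *Every principal fork is binding. Every fork that is a proper prefix of a principal fork is tangled.*

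*Proof.* Tangled forks are binding by Lemma 3.3. Let $\varphi$ be a first fork of length $j$, and let $\rho\in D$ be longer. By Lemma 3.2, $\rho[j+1]$ contains at most one option of $\varphi$. The ballot $\rho$ lists some $v\notin\varphi$. Choose $\sigma\in D$ through $\varphi$ that lists $v$, and $\tau\in D$ through a different child of $\varphi$. Lemma 3.2 now shows that $\rho[j+1]$ contains an option.

For the second claim, prefixes of tangled nodes and proper prefixes of roots are tangled. The only other proper prefixes of a principal fork lie on the path from a full root to its first fork, and these are not forks. ∎

### 3.2. Counting forks

The next lemma is the main step.

**Lemma 3.6 (Two omitted candidates).** *Let $Z$ be a nonempty set of binding forks of the same length $j$. There are two distinct candidates, each an option of some member of $Z$, that appear in no member of $Z$.*

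*Proof.* Let $\pi,\pi'\in Z$. For each $a\in e(\pi)$, the set $\pi\cup\{a\}$ contains exactly one element of $e(\pi')$. If $\pi$ contains none, then $e(\pi)\subseteq e(\pi')$. Otherwise it contains exactly one, and the two option sets are disjoint. By symmetry, there are two possibilities:

- the option sets are equal; or
- the option sets are disjoint, and each node contains exactly one option of the other.

Write $H(v)=\{\pi\in Z:v\in\pi\}$. We claim that *if $a$ is an option of $\pi\in Z$ and $\pi'\in H(a)$, then $\pi'$ has an option $u'$ with $H(u')\subsetneq H(a)$.*

Since $a\in\pi'$, the second possibility holds. Let $u$ be the option of $\pi'$ contained in $\pi$, and let $u'$ be any other option of $\pi'$. Suppose some $\pi''\in H(u')$ omits $a$. It also omits $u$, since it contains at most one option of $\pi'$. Take three ballots through
$$\pi a,\qquad \pi'u,\qquad \pi''.$$
Each of the distinct candidates $a,u$ lies in only one of $\pi,\pi',\pi''$, so neither is in $M_j$. Both lie in $\pi a$ and in $\pi'u$, so both are in $M_{j+1}$. This contradicts (M1). Hence $H(u')\subseteq H(a)$, and the inclusion is strict because $\pi'\notin H(u')$.

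Iterating the claim gives an option $v$ of some $\pi\in Z$ with $H(v)=\varnothing$. Let $a$ be another option of $\pi$. If $H(a)=\varnothing$, we are done. Otherwise iterate the claim starting from $a$. All the sets encountered lie in $H(a)$, so we reach an option $w$ of some $\pi'\in H(a)$ with $H(w)=\varnothing$. The option sets of $\pi$ and $\pi'$ are disjoint, so $w\ne v$. ∎

Let $F(k,n)$ count the $k$-step lattice paths from the origin, with steps right and up, inside the $\lfloor n/2\rfloor\times\lceil n/2\rceil$ rectangle. Set $F(k,n)=0$ when $k>n$. An unfinished path has at least one continuation, and it has two exactly when it has touched neither the top nor the right side. Thus
$$F(k,n)=F(k-1,n)+F(k-1,n-2)\qquad(1\le k\le n).\tag{2}$$

**Lemma 3.7.** *For $0\le j\le m-2$, we have $|Z_j|\le F(j,m-2)$.*

*Proof.* We prove a more general statement by induction on $k$. Let $P$ be a set of nodes of length $k$ that together use at most $n$ candidates. Suppose every fork that is a proper prefix of a member of $P$ is tangled. Then $|P|\le F(k,n)$.

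This is clear if $P$ is empty or $k=0$, so assume $1\le k\le n$. Let $P'$ be the set of parents of members of $P$, and let $P''\subseteq P'$ consist of those with two children in $P$. By Lemma 3.3 no parent has three children, so $|P|=|P'|+|P''|$.

The members of $P''$ are binding forks, and all their options are used by $P$. By Lemma 3.6, $P''$ is empty or uses at most $n-2$ candidates. Induction and (2) give
$$|P|\le F(k-1,n)+F(k-1,n-2)=F(k,n).$$

By Lemmas 3.5 and 3.6, this statement applies to $P=Z_j$ with $n=m-2$. ∎

### 3.3. Counting ballots

*Proof of the bound in Theorem 3.1(a).* Suppose all ballots are complete, and consider a fork of length $j\le m-3$. Two ballots through different children each list all but one of the $m-j\ge3$ remaining candidates. They share one of these candidates, so the fork is tangled. A fork of length $m-2$ has both remaining candidates as options. Since all shorter forks are tangled, it is the first fork of a full root.

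So every fork is principal and has two options. The ballots are the leaves of the tree of prefixes. Lemma 3.7 and (2) give
$$|D|=1+\sum_{j=0}^{m-2}|Z_j|\le1+\sum_{j=0}^{m-2}F(j,m-2)=F(m-1,m)=\binom mp.\tag{3}$$
∎

*Proof of the bound in Theorem 3.1(b).* Let $x_j$ count the tangled nodes of length $j$, let $z_j$ count the tangled forks of length $j$, and let $R_k$ count the roots of length at most $k$. Every child of a tangled node is tangled or is a root. By Lemma 3.3 and induction on $k$,
$$x_k+R_k=1+\sum_{j<k}z_j.$$
Since $x_k\ge z_k$, it follows that
$$\sum_{\text{roots }\pi}(m-|\pi|)=\sum_{k=0}^{m-1}R_k\le m+\sum_{j=0}^{m-3}(m-2-j)z_j.$$

The tree of a root $\pi$ contains at most $m-|\pi|$ ballots, plus one more if the root is full. Each full root contributes one first fork to some $Z_j$. With $w_j=\max(m-2-j,\,1)$, we obtain
$$|D|\le m+\sum_{j=0}^{m-2}w_j|Z_j|\le m+\sum_{j=0}^{m-2}w_jF(j,m-2).\tag{4}$$

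To evaluate the right side, we check that every inequality above is an equality when $D=\mathcal T(\mathcal A,\mathcal B)$ with balanced slates.

- The tangled nodes are the shuffle words of length at most $m-3$ that omit $a_p$ and $b_q$. All are forks, so $x_j=z_j$.
- A root of length $k$ that exhausts a slate has a path with $m-k$ nodes as its tree.
- Every other root has type $(p-1,q-1)$. It is full and is its own first fork, of length $m-2$.
- All nodes in the trees of these roots belong to $\mathcal T$.

In particular, $Z_j$ consists of all shuffle words of length $j$ omitting $a_p$ and $b_q$, so $|Z_j|=F(j,m-2)$. The right side of (4) therefore equals $|\mathcal T|$, which is given by (1). ∎

### 3.4. The case of equality

*Proof of the equality statements in Theorem 3.1.* Equality in either bound forces
$$|Z_j|=F(j,m-2)\qquad(0\le j\le m-2).\tag{5}$$
We show by induction on $m$ that (5) implies $D\subseteq\mathcal T(\mathcal A,\mathcal B)$ for balanced slates. Both equality statements then follow by comparing sizes. Put $q=m-p$, so that $p\le q\le p+1$.

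**Step 1: Finding all but the last member of each slate.** By Lemma 3.6, the members of $Z_{m-2}$ omit the same two candidates $y,z$. Each is an ordering of $\mathcal C'=\mathcal C\setminus\{y,z\}$ with options $y,z$. By Lemma 3.2, *no ballot in $D$ lists both $y$ and $z$.*

Any three ballots through members of $Z_{m-2}$ have $M_{m-2}=\mathcal C'$. So $Z_{m-2}$, viewed as a set of complete rankings of $\mathcal C'$, satisfies the triple condition. By (5) it has the maximum size. By induction, or trivially if $m\le4$, it consists of all interleavings of two lists
$$\mathcal A'=(a_1,\dots,a_{p-1}),\qquad\mathcal B'=(b_1,\dots,b_{q-1}),$$
where $\mathcal A'$ is empty if $m=3$. Call the shuffle words of these lists *inner*. All inner words are nodes.

Our goal is to name $y,z$ as $a_p,b_q$ so that
$$a_i,b_l\text{ are split at level }i+l-1\quad\text{for all }(i,l)\ne(p,q).\tag{6}$$
For $i<p$ and $l<q$, an inner word of type $(i-1,l-1)$ continues by both $a_ib_l$ and $b_la_i$. It is therefore tangled, and Lemma 3.3 gives (6) for these indices.

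If $m=3$, then the empty word is a fork by (5), and it is tangled by Lemma 3.5. Its options are $b_1$ and one of $y,z$. Naming that option $a_1$ and the remaining candidate $b_2$ gives (6). In Steps 2 and 3 we may therefore assume $m\ge4$.

**Step 2: The principal forks are the inner words.** We first claim that *a binding fork $\pi$ of length $j\le m-3$ containing all of $\mathcal A'$, or all of $\mathcal B'$, has $y$ or $z$ as an option.*

Suppose it contains $\mathcal A'$; the other case is symmetric. The ballot $\rho=\mathcal A'\mathcal B'y$ belongs to $D$, and
$$\rho[j+1]=\mathcal A'\cup\{b_1,\dots,b_{j+2-p}\}.$$
Since $\pi$ is binding, it has an option outside this set. If that option were some $b_l$ in $\mathcal B'$, then $j+1\le p+l-2$. A ballot through $\pi b_l$ would have both $a_{p-1}$ and $b_l$ in its first $p+l-2$ places, contrary to Step 1. This proves the claim.

Now suppose that $\pi\in Z_j$, with $j\le m-3$, is not inner. Let $\omega$ be its longest inner prefix, and let $v$ be the next letter. The node $\omega$ also has an inner child, so it is a fork. By Lemmas 3.5 and 3.3, it is binding and has exactly two options. It thus has only one inner child, which means that it contains $\mathcal A'$ or $\mathcal B'$.

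The claim applied to $\omega$ gives $v\in\{y,z\}$. Applied to $\pi$, it shows that the other of $y,z$ is an option of $\pi$. Some ballot then lists both, a contradiction.

Every member of $Z_j$ is therefore inner. By (5), every inner word of length $j$ belongs to $Z_j$. Those of length at most $m-3$ are tangled by Lemma 3.5.

**Step 3: Assigning $y$ and $z$ to slates.** For $p\le k\le m-2$, the inner word $\mathcal A'b_1\cdots b_{k-p}$ is a tangled fork. By Step 2, its options are $b_{k-p+1}$ and some $y_k\in\{y,z\}$, and this pair is split at level $k$. Likewise, for $q\le k\le m-2$, the word $\mathcal B'a_1\cdots a_{k-q}$ has options $a_{k-q+1}$ and some $z_k\in\{y,z\}$, split at level $k$.

Choose the names so that $y_p=y$. A ballot through $\mathcal A'y$ has $y$ and all of $\mathcal A'$ in its first $p$ places. Splitting forces $z_k=z$ for all $k\ge q$. A ballot through $\mathcal B'z$ then forces $y_k=y$ for all $k\ge q$. Since $q\le p+1$, we have $y_k=y$ for every $k$. Setting $a_p=y$ and $b_q=z$ gives (6).

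**Step 4: Reading an arbitrary ballot.** Read $\sigma\in D$ from left to right, and suppose the prefix read so far is a shuffle word of type $(i,l)$.

- If $i<p$, $l<q$ and $(i,l)\ne(p-1,q-1)$, then (6) forces $\sigma$ to continue with $a_{i+1}$ or $b_{l+1}$.
- If $(i,l)=(p-1,q-1)$, then $\sigma$ stops or ends with one of $a_p,b_q$.
- If $i=p$ and $\sigma$ continues with $b_{l'}$, then $l'\ne q$ by Step 1. If $l'\ge l+2$, both $a_p$ and $b_{l'}$ would lie in $\sigma[p+l'-1]$, contrary to (6). So $l'=l+1$. The case $l=q$ is symmetric.

Hence $\sigma\in\mathcal T(\mathcal A,\mathcal B)$. ∎

## 4. Relating positional domains to the ballot graphs

Duchin and Tapp [6] realize $d_H$ as the path metric of a *ballot graph*, in which complete ballots are adjacent when they differ by a swap of neighboring candidates. Adding longer swaps gives their *shortcut ballot graph*, whose path metric is $d_B$.

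In an $L^1$ space, the coordinatewise median of three points is the only point lying between each two of them. So the triple condition says that any three ballots of $D$ can be joined pairwise by geodesics of the shortcut graph through a common vertex.

The positional domain in Example 2.3 is built from long swaps. If a domain of complete ballots is connected by neighbor swaps, then two slates are forced whatever its size. We use the following case of Dilworth's theorem [5]: a finite partially ordered set with no three pairwise incomparable elements is a union of two chains.

**Theorem 4.1 (Connected domains).** *Let $D$ be a nonempty set of complete ballots that induces a connected subgraph of the ballot graph. The following are equivalent:*

1. *$D$ satisfies the triple condition.*
2. *$D$ is a positional domain.*
3. *$D\subseteq\mathcal S(\mathcal A,\mathcal B)$ for some slates, not necessarily balanced.*

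*Proof.* By Proposition 2.6, it suffices to show that the first condition implies the third. Partially order the candidates by unanimous preference in $D$.

If $a$ and $c$ are incomparable, connectivity gives two ballots in $D$ that differ by swapping them in adjacent positions, say $k_{ac}$ and $k_{ac}+1$. The median of these two ballots and any third ballot of $D$ is complete, so $|M_{k_{ac}}|=k_{ac}$. It follows that $a,c$ are split at level $k_{ac}$.

Suppose $a,b,c$ are pairwise incomparable, named so that $k_{ab}\le k_{bc}\le k_{ac}$. Choose $\sigma\in D$ with $c$ in position $k_{bc}$ and $b$ immediately after it. Since $b\notin\sigma[k_{ab}]$, splitting gives $a\in\sigma[k_{ab}]$. Then $\sigma[k_{ac}]$ contains both $a$ and $c$, a contradiction.

By Dilworth's theorem, the candidates can be partitioned into two nonempty chains. Every ballot of $D$ interleaves them. ∎

In particular, a connected positional domain of complete ballots is a Condorcet domain, by Proposition 2.7. Example 2.3 shows that connectivity cannot be dropped.

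## 5. Conclusion

The two ballot embeddings lead to parallel questions about domain restrictions, with quite different answers. Condorcet domains can grow faster than $2.23^m$, and their maximum size is unknown. The largest positional domains have size of order $2^m/\sqrt m$, with or without pessimistically scored partial ballots, and they consist of the interleavings of two slates and certain truncations of them.

These domains are small compared with real ballot data. The seven-candidate Pentland Hills election studied in [6] had 1238 distinct ballots, while a positional domain on seven candidates has at most 66. The close agreement of the two metrics reported for that election must therefore depend on how the votes are distributed, which our results do not address.

Two variants remain open. The first is averaged scoring, where unlisted candidates share the mean of the unused positions. Our proof does not apply there, because (M1) fails: the ballots $XABC$, $XBCA$, $XCAB$ have median positions $(1,3,3,3)$, which are the averaged positions of the bullet vote $X$.

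The second allows ties anywhere on a ballot, with tied candidates receiving the worst position of their group. Here the growth rate is strictly larger. For $m=4n$, fill the odd positions with an interleaving of two slates of size $n$, and the even positions with an interleaving of two more. By Proposition 2.6 this is a positional domain.

Now let each voter tie any of the position pairs $\{2t-1,2t\}$. In an odd profile, the sets $M_{2t}$ are unchanged, and each $M_{2t-1}$ either is unchanged or shrinks to $M_{2t-2}$. The median is therefore still a ranking with ties. This domain has $2^{2n}\binom{2n}{n}^2$ members, so its growth rate is $2\sqrt2$. We do not know whether that rate is optimal.
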